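# A Short Proof of the Complexity Bound for the Halving Square Method

Claude

*Autonomous unpublished manuscript*

We give a short proof that Nesterov's Halving Square Method minimizes a convex Lipschitz function with Lipschitz gradient on a square to accuracy $\epsilon$ using $O(\log^2(1/\epsilon))$ gradient evaluations. The proof covers both the constant and the adaptive stop condition for the dichotomy on the separating segments. It rests on one inequality, which compares a point of the current rectangle with its projection onto the current dichotomy interval. The exact minimizer on the segment is never used. The same inequality tolerates errors in the gradient. This gives the $O(\log^3(1/\epsilon))$ bound for the dual of a smooth strongly convex problem with two smooth convex Lipschitz constraints.

## 1 Introduction

The Halving Square Method was proposed by Yu. E. Nesterov (see [1, Exercise 1.5]). It minimizes a function approximately along a midline of the current rectangle, and then uses the derivative across the midline to discard half of the rectangle.

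Pasechnyuk and Stonyakin [2] proved convergence on function when every segment is searched to a fixed accuracy of order $\epsilon$. The paper [3] calls this strategy **ConstEst**. It introduces an adaptive strategy, **CurGrad**, whose cuts always keep a minimizer. Its main theorem [3, Theorem 8.1] is the bound $O(\log^2(1/\epsilon))$ for the method with either strategy. Gladin et al. [4] extend the adaptive method to hypercubes and inexact gradients, and Chervonenkis et al. [5] study a variant that uses only comparisons. Here we consider only the square with a gradient oracle.

The proofs in [2], [3] and [5] pass through the exact minimizer on the segment. In [2] and [5] the gradients at the exact and approximate minimizers are compared by a case analysis with obtuse triangles. The paper [3] imports that result for ConstEst. For CurGrad it proves two further theorems, and then finds the worst value of the derivative at the exact minimizer. It also uses that the derivative along the segment vanishes at this minimizer, which can fail at an end of the segment.

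We use only the signs that the dichotomy has already observed. They give one inequality (Lemma 3.1), which justifies the cuts of both strategies and the early stop. Boundary minima need no separate case, and no result of [2] or [3] is needed.

The method, the strategies and the orders of complexity are not new; our contribution is the proof. We take from [2] the device of following the minimum of $f$ over the current rectangle. The general idea of using the record of a run in place of an exact solution appears in accuracy certificates [6] and in recursive cutting-plane methods [7].

## 2 Method Description

Let $Q$ be a square with side $a$ and with sides parallel to the axes. Let $f$ be convex, differentiable and $M$-Lipschitz on $Q$, with $L$-Lipschitz gradient, where $M,L>0$. For a rectangle $P\subseteq Q$ write $m(P)=\min_P f$, and put $f^*=m(Q)$. Fix $0<\epsilon\le Ma/2$ and set

$$N=\left\lceil \log_2\frac{\sqrt2\,Ma}{\epsilon}\right\rceil .$$

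The indices $\parallel$ and $\perp$ denote the coordinates along and across the current separating segment.

**Algorithm 1** Halving Square Method

```
P ← Q
repeat N times
    for direction = horizontal, vertical
        S ← the midline of P in this direction;  I ← S
        loop
            z ← the midpoint of I;  δ ← half the length of I
            compute ∇f(z);  d ← f'⊥(z)
            if the stop test holds, return z
            if the cut test holds
                P ← the closed half of P with smaller ⊥-coordinates
                    if d > 0, and the other closed half otherwise
                exit loop
            I ← the closed half of I with smaller ∥-coordinates
                if f'∥(z) > 0, and the other closed half otherwise
return the center of P
```

We call the points $\mathbf z$ *probes*. Let $R\le a\sqrt2$ be the diagonal of the square at the start of the current iteration. The two strategies are as follows.

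- **ConstEst.** The cut test is $\delta\le\delta_0$, for a fixed $0<\delta_0\le \epsilon/(4La)$. There is no stop test. Put $\eta=L\delta_0$.
- **CurGrad.** The cut test is $L\delta\le |d|$. The stop test is $M\delta+R(|d|+L\delta)\le\epsilon$. For the analysis, put $\eta=0$ and $\delta_0=\epsilon/(M+2\sqrt2\,La)$.

In both cases

$$L\delta-|d|\le\eta\quad\text{at every cut},\qquad 2a\eta\le\epsilon/2. \tag{1}$$

The threshold used in [2] and [3] for ConstEst is, in our notation,

$$\delta_0=\frac{\epsilon}{2La(\sqrt2+\sqrt5)\left(1-\frac{\epsilon}{\sqrt2Ma}\right)} .$$

It is of order $\epsilon$, and it is at most $\epsilon/(4La)$ because $\epsilon\le Ma/2$. So it is covered.

## 3 Algorithm Correctness

Let $H$ be the distance from $S$ to the two sides of $P$ parallel to it. Thus $H\le R$.

**Lemma 3.1.** *Consider any probe $\mathbf z$ and any $\mathbf w\in P$. Let $\mathbf u$ be the point of $I$ nearest to $\mathbf w$, and put $h=w_\perp-u_\perp$. Then*

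$$f(\mathbf u)\le f(\mathbf w)-dh+L\delta|h|. \tag{2}$$

*Proof.* Put $t=w_\parallel-u_\parallel$. By convexity,

$$f(\mathbf w)\ge f(\mathbf u)+f'_\parallel(\mathbf u)\,t+f'_\perp(\mathbf u)\,h .$$

If $t\ne0$, then $\mathbf u$ is an end of $I$ and $S$ continues beyond it in the direction of $t$. So $\mathbf u$ is an earlier probe, at which the dichotomy discarded that direction. Hence $f'_\parallel(\mathbf u)\,t\ge0$. Finally, $|f'_\perp(\mathbf u)-d|\le L\|\mathbf u-\mathbf z\|\le L\delta$. □

## 4 Convergence

**Theorem 4.1.** *Under the assumptions of Section 2 and with either strategy, a point $\hat{\mathbf x}$ returned by Algorithm 1 satisfies $f(\hat{\mathbf x})-f^*\le\epsilon$. With CurGrad, every rectangle $P$ contains a minimizer of $f$ on $Q$.*

*Proof.* At any probe, apply Lemma 3.1 to a minimizer $\mathbf w$ of $f$ on $P$. Note that $|h|\le H$.

Suppose a cut replaces $P$ by $P'$. If $\mathbf w\in P'$, then $m(P')=m(P)$. Otherwise $dh=|d||h|$. Since $\mathbf u\in S\subset P'$, (1) and (2) give

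$$m(P')\le f(\mathbf u)\le m(P)+\eta H .$$

A cut reduces the width or the height of $P$ by exactly $H$, so the values of $H$ over all cuts sum to at most $2a$. Therefore, throughout the run,

$$m(P)\le f^*+2a\eta . \tag{3}$$

For CurGrad this says $m(P)=f^*$, which is the second claim.

If the center of the last square is returned, then

$$f(\hat{\mathbf x})\le m(P)+\frac{Ma2^{-N}}{\sqrt2}\le f^*+2a\eta+\frac\epsilon2\le f^*+\epsilon .$$

At every probe, $f(\mathbf z)\le f(\mathbf u)+M\delta$ and (2) give

$$f(\mathbf z)\le m(P)+M\delta+H(|d|+L\delta). \tag{4}$$

So a probe that passes the stop test of CurGrad has $f(\mathbf z)\le f^*+\epsilon$. □

Convergence on argument follows at once.

**Corollary 4.2.** *Let $f$ be as in Section 2. If CurGrad is run with no stop test and no limit on the number of iterations, then the probes converge to a minimizer of $f$ on $Q$.*

*Proof.* If there are infinitely many cuts, the rectangles shrink to a point, and each contains a minimizer. Otherwise the last dichotomy never ends, so its intervals shrink to a point. At each of its probes $|d|<L\delta$, and (4) gives $f(\mathbf z)-f^*\le(M+2LH)\delta\to0$. □

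## 5 Complexity

Let $J$ be the least positive integer with $a2^{-J}\le\delta_0$.

**Theorem 5.1.** *Under the assumptions of Section 2 and with either strategy, Algorithm 1 returns a point $\hat{\mathbf x}$ with $f(\hat{\mathbf x})-f^*\le\epsilon$ after at most $J^2+2N$ gradient evaluations. For CurGrad, and for ConstEst with $\delta_0$ of order $\epsilon$, this bound is*

$$\log_2^2\frac1\epsilon+O\!\left(\log\frac1\epsilon\right)$$

*as $\epsilon\to0$ with $M,L,a$ fixed.*

*Proof.* A probe with $\delta\le\delta_0$ ends the dichotomy. For ConstEst this is the cut test. For CurGrad, failure of both tests would give

$$\epsilon<M\delta+R(|d|+L\delta)<(M+2LR)\delta\le\epsilon .$$

In iteration $k=0,\dots,N-1$, the $j$-th probe on either segment has $\delta\le a2^{-k-j}$. So the number of probes is at most

$$2\sum_{k=0}^{N-1}\max\{1,J-k\}\le 2N+J(J-1).$$

The accuracy is given by Theorem 4.1. If $\delta_0$ is of order $\epsilon$, then $J$ and $N$ both equal $\log_2(1/\epsilon)+O(1)$. □

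This is Theorem 8.1 of [3]. We add four remarks on the comparison.

First, the sum in [3] has leading coefficient $1/2$ because it counts one segment per iteration. We count both.

Second, the pseudocode in [3] ends when the center of the square is $\epsilon$-optimal. By Theorem 4.1 this happens within $N$ iterations, so the bound applies to that version too.

Third, our stop test is the condition derived in the proof of [3, Theorem 4.3]. The last line of that proof, and formula (4) of [3], omit the factor $R$ before $|d|$. The printed test is $|d|+(M+LR)\delta\le\epsilon$. For it, our inequality (4) gives accuracy $\max\{1,a/2\}\,\epsilon$, and the count holds with $\delta_0=\epsilon/(M+L+\sqrt2La)$. After rescaling $\epsilon$, the order of complexity is the same.

Fourth, the constant $L$ was used only for $f'_\perp$ along the separating segments. So the weaker smoothness assumption mentioned in [2] and [3] is also sufficient.

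## 6 The Dual Problems

For a dual problem the gradient is known only approximately, and the dichotomy may then lose the minimizer on the segment. For example, take $f(x,y)=\gamma x$ with $\gamma>0$ below the error level. Every reported sign on a horizontal segment may be wrong. This causes no difficulty for Lemma 3.1, which does not require $I$ to contain a minimizer. (For earlier results with gradient errors, see [2, Remark 2] and [4].)

**Theorem 6.1.** *Under the assumptions of Section 2, suppose each partial derivative used by Algorithm 1 has an arbitrary error of at most $\Delta$. Then, with either strategy, the algorithm makes at most $J^2+2N$ probes and returns a point with $f(\hat{\mathbf x})-f^*\le\epsilon+5a\Delta$.*

*Proof.* Let $d$ now denote the reported value, and let $\ell$ be the length of $S$. In the proof of Lemma 3.1 we have

$$f'_\parallel(\mathbf u)\,t\ge-\Delta\ell,\qquad |f'_\perp(\mathbf u)-d|\le L\delta+\Delta .$$

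So (2) holds with $\Delta(\ell+H)$ added on the right. In the proof of Theorem 4.1 this term is added at most once for each segment, at its cut or at the stop.

For a square with side $s$, the two segments have $\ell+H=3s/2$ and $\ell+H=s$. The sides of the squares sum to at most $2a$, so the total addition is at most $5a\Delta$. The count of probes used only the form of the tests, and is unchanged. □

For ConstEst the proof gives the error bound $\epsilon/2+2aL\delta_0+5a\Delta$. Put $\kappa=\sqrt2+\sqrt5>7/2$. The tolerances of [3, Theorem 7.3] give $\delta_0=\epsilon/(4La\kappa)$ and $\Delta=\epsilon/(4a\kappa)$. With them the error is at most $\epsilon/2+7\epsilon/(4\kappa)<\epsilon$.

Now consider minimizing $F(\mathbf x)$ over $\mathbf x\in\mathbb R^n$ subject to $g_1(\mathbf x)\le0$ and $g_2(\mathbf x)\le0$. Put $g=(g_1,g_2)$ and

$$\Phi(\mathbf x,\lambda)=F(\mathbf x)+\langle\lambda,g(\mathbf x)\rangle,\qquad \phi(\lambda)=-\min_{\mathbf x}\Phi(\mathbf x,\lambda).$$

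The next statement is [3, Theorem 8.2], with the assumptions on the primal problem written out.

**Theorem 6.2.** *Let $F$ be $\mu$-strongly convex, let $g_1,g_2$ be convex, and let $g$ be $M_g$-Lipschitz. Suppose $F,g_1,g_2$ have Lipschitz gradients. Then Algorithm 1, with CurGrad or with ConstEst and $\delta_0$ of order $\epsilon$, minimizes $\phi$ on $Q=[0,a]^2$ to accuracy $\epsilon$ using $O(\log^3(1/\epsilon))$ evaluations of $g$, $\nabla F$, $\nabla g_1$ and $\nabla g_2$. The implied constant depends on the problem but not on $\epsilon$.*

*Proof.* We first check the standard fact that $\phi$ satisfies the assumptions of Section 2. It is convex, being a supremum of affine functions. Let $\mathbf x(\lambda)$ minimize $\Phi(\cdot,\lambda)$. By the definition of $\phi$, the vector $-g(\mathbf x(\lambda))$ is a subgradient at $\lambda$. Adding the strong convexity inequalities at $\mathbf x(\lambda)$ and $\mathbf x(\lambda')$ gives

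$$\mu\|\mathbf x(\lambda)-\mathbf x(\lambda')\|^2\le\langle\lambda-\lambda',\,g(\mathbf x(\lambda'))-g(\mathbf x(\lambda))\rangle .$$

Hence $\mathbf x(\cdot)$ is $(M_g/\mu)$-Lipschitz, and this subgradient is $(M_g^2/\mu)$-Lipschitz in $\lambda$. Being continuous, it is the gradient of $\phi$, and it is bounded on $Q$.

The functions $\Phi(\cdot,\lambda)$, $\lambda\in Q$, are $\mu$-strongly convex, and their gradients have a common Lipschitz constant $\Lambda$. For such functions, gradient descent with step $1/\Lambda$ satisfies [8, Theorem 3.10]

$$\|\mathbf x_k-\mathbf x(\lambda)\|^2\le e^{-k\mu/\Lambda}\|\mathbf x_0-\mathbf x(\lambda)\|^2 .$$

For a fixed $\mathbf x_0$ the last norm is bounded on $Q$. So after $k=O(\log(1/\epsilon))$ steps, $-g(\mathbf x_k)$ is within $\Delta=\epsilon/(10a)$ of $\nabla\phi(\lambda)$. Apply Theorem 6.1 with $\epsilon/2$ in place of $\epsilon$. There are $O(\log^2(1/\epsilon))$ probes, and each costs $O(\log(1/\epsilon))$ evaluations. □

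## 7 Conclusion

For a convex Lipschitz function with Lipschitz gradient on a square, the analysis of the Halving Square Method reduces to inequality (2). On the discarded half it bounds the loss from a cut, for both strategies. On the whole rectangle it justifies the early stop. With one extra term it covers inexact gradients, and hence the dual problems of Theorem 6.2.
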